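# INTERIOR-POINT METHODS FOR NONCONVEX BINARY PROGRAMMING: A LOCAL LEMMA THAT TOLERATES GLOBAL LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a penalty interior-point method that moves a fractional point to a binary point satisfying a system of arbitrary, possibly nonconvex, constraints. The hypothesis is local, as in the Lovász Local Lemma: at each variable, certain bounds on the violation probabilities, formed with an exponent $\delta\in(0,1]$, must have a small sum. Under this hypothesis, the method succeeds even if an adversary confines every step to a subspace whose dimension is a fraction $\delta$ of the number of fractional variables. The local constraints can therefore be imposed on top of iterated rounding. In particular, for $\delta<1/2$, a point of a matroid base polytope that satisfies the hypothesis can be rounded to a base that (1) satisfies every local constraint, (2) changes each row of a given matrix with columns of Euclidean norm at most one by at most $300/(1/2-\delta)$, and (3) increases a concave objective by at most a prescribed tolerance. The method is deterministic, and in these applications its iteration count is polynomial in the dimension and in the reciprocals of the tolerance and of the margins in the hypothesis. We show that the exponent $\delta$ is best possible when $1/\delta$ is an integer.

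*Key words and phrases.* interior-point methods, mathematical programs with equilibrium constraints, Lovász Local Lemma, iterated rounding, discrepancy.

## 1. INTRODUCTION

A binary program becomes a mathematical program with equilibrium constraints (MPEC) when each condition $x_j\in\{0,1\}$ is written as $0\le x_j\perp 1-x_j\ge0$. Benson, Sen, and Shanno [7, Section 6.5] applied a penalty interior-point method to such reformulations. It reached integer feasible points on some test problems and approached local minimizers of infeasibility on many others, and they noted the value of starting from the continuous relaxation. Their convergence theory allows either outcome. This leaves the question of when a local descent method can be guaranteed to reach a feasible point.

The difficulty is that integer programs mix two kinds of constraints. Some are *local* but nonconvex, such as logical conditions on a limited number of variables. Others are linear but *global*, such as cardinality, spanning tree, and knapsack constraints. Each kind has its own theory.

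For local constraints, the main tool is the Lovász Local Lemma [10], made algorithmic by Moser and Tardos [21]. Its hypothesis does not involve the total number of constraints. Deterministic versions appear in [8] and [15], and [16] gives a rounding algorithm based on the independence polynomial. The lemma requires independent variables or a suitable substitute, which is available for special structures such as permutations and spanning trees of complete graphs [11], [17]. General linear constraints destroy this independence. For matroids, the topological theorem of Aharoni and Berger [1] gives conditions for a base that avoids forbidden subsets, but it provides no efficient algorithm and no control of further linear constraints.

For global constraints, the main tool is iterated rounding [6], [18], which moves in the null space of the constraints that currently matter. Guo, Fang, and Lu [14], building on [4] and [13], recently used such a walk to attain the Komlós bound in polynomial time. Bansal [3] showed that iterated rounding can be randomized so that linear functions are concentrated, provided that a constant fraction of the dimensions stays free. For matroids, concentration was proved earlier in [9]. These results bound the failure probability of one constraint at a time. To satisfy many constraints, they need a union bound, and the guarantee then deteriorates with the size of the problem.

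The purpose of this paper is to replace that union bound by a local condition. Theorem 1 shows that, under a condition of local lemma type with exponent $\delta$, all local constraints can be satisfied along any rounding process that leaves a fraction $\delta$ of the dimensions free. To our knowledge, even the existence of the resulting points is new for $\delta<1$.

As an illustration, take clauses with $k$ literals each, and let $0<\delta<1$ with $\delta k\ge2$. Suppose that each variable occurs in at most
$$\frac{2^{\delta k}}{60(\delta k)^2}$$
clauses. Then, for every matrix $A$ with columns of Euclidean norm at most one, the method finds a satisfying assignment $y$ with $\|A(y-\tfrac12\mathbf 1)\|_\infty\le 300/(1-\delta)$. Neither the local lemma nor the Komlós bound gives such a point.

The proof is an inertia count. We give each binary variable one relaxation parameter and one constraint. The relaxation is jointly concave in the variable and its parameter, and its Hessian determinant is large enough that the extra dimension pays for the extra constraint. As a result, the barrier function has negative curvature over every sufficiently large subspace.

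Two ingredients come from discrepancy theory. Concave corrections that measure the remaining variance are used in [4], [5], and [13], and trace arguments for locating negative curvature are used in [13], [14], and [19]. The form of our hypothesis follows the variable version of the local lemma in [15, Proposition 2.4].

In Section 2, we describe the reformulation and the algorithm. Section 3 proves convergence to a feasible binary point. In Section 4, we incorporate polytopes, matroids, and the Komlós bound. Section 5 verifies the hypothesis for several classes of constraints and gives examples that limit possible improvements.

## 2. A PENALTY INTERIOR-POINT METHOD FOR BINARY PROGRAMS

We consider the problem
$$
\begin{array}{ll}
\min\limits_y & f(y)\\
\text{s.t.} & r_i(y)\ge0,\quad i=1,\dots,m,\\
& y\in\{0,1\}^n,
\end{array}
\tag{1}
$$
where $r_i$ is an arbitrary function of the variables in a nonempty set $S_i$. We are given a warmstart $\bar x\in[0,1]^n$, typically the solution of a relaxation. Our goal is a feasible point of (1) whose cost is essentially no larger than $f(\bar x)$. For $x\in[0,1]^n$, we let $F(x)=\{j:0<x_j<1\}$. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm.

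The usual MPEC formulation can trap a descent method even on very sparse problems. Take the clause $x_1+\dots+x_k\ge1$ and, for each $j\le k$, the clause $(1-x_j)+\sum_{l\in G_j}x_l\ge1$, where the $G_j$ are disjoint sets of $k-1$ new variables. Add $0\le x_j\le 1$ and $-x_j(1-x_j)\ge0$ for every variable. At $x=0$, the $\ell_1$ measure of infeasibility has directional derivative
$$\|h\|_1-\sum_{j\le k}h_j+\sum_{j\le k}\max\Big\{0,\;h_j-\sum_{l\in G_j}h_l\Big\},$$
which is positive for all $h\ne0$. Thus, the origin is a strict local minimizer of infeasibility, although no variable is in more than two clauses. We will use a different formulation.

### 2.1. Definitions and assumptions

Fix $\delta\in(0,1]$. Each constraint is represented by a function of $u,v\in\mathbb R^n_+$, where $u$ stands for $y$ and $v$ stands for $\mathbf 1-y$.

**Definition 1.** *A $\delta$-estimator for constraint $i$ is a finite sum $P_i(u,v)$ of terms*
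$$\kappa\prod_{j\in S_i}(a_j+b_ju_j+c_jv_j)^\delta,\qquad \kappa,a_j,b_j,c_j\ge0,\tag{2}$$
*such that $P_i(y,\mathbf 1-y)\ge1$ for every binary $y$ with $r_i(y)<0$. The coefficients may differ from term to term.*

Every constraint has a $\delta$-estimator, with one monomial for each violating assignment of $S_i$. For this choice and $\delta=1$, $P_i(\bar x,\mathbf 1-\bar x)$ is the violation probability under independent rounding of $\bar x$. All estimators are nondecreasing in $u$ and $v$.

**Assumption 1.** *There are $\delta$-estimators $P_1,\dots,P_m$ and margins $\varepsilon\in(0,\tfrac12]^n$ such that*
$$\sum_{i:\,j\in S_i}P_i(\bar x+\varepsilon,\ \mathbf 1-\bar x+\varepsilon)\le\frac{\varepsilon_j^2}{8},\qquad j=1,\dots,n.\tag{3}$$

**Assumption 2.** *The function $f$ is concave and differentiable on $[0,1]^n$, and is scaled to take values in $[0,1]$ there.*

Global constraints will enter through the following notion.

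**Definition 2.** *A rule of ratio $\delta$ is a procedure that guides a polygonal path in $[0,1]^n$ starting at $\bar x$. At each iterate $x$ with $F(x)\neq\emptyset$, it offers a subspace*
$$V\subseteq\mathbb R^{F(x)},\qquad \dim V\ge\delta|F(x)|,$$
*which may depend on the entire history. A step $h\in V$ with $\|h\|\le\tau$ and $x+h\in[0,1]^n$ is then proposed. The rule either accepts $h$ or interrupts it, replacing it by $th$ for some $t\in[0,1)$. The parameters of the rule are the step bound $\tau\in(0,1]$ and an upper bound $T$ on the number of interruptions.*

In iterated rounding, $V$ is the null space of the tight constraints that have not been dropped, and a step is interrupted when a new constraint becomes tight. The dimension requirement is the slack hypothesis of [3].

### 2.2. The barrier function

Let $\zeta=\min_j\varepsilon_j^2/4$. For scalars $x\in[0,1]$ and $z>0$, define
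$$w(x)=x(1-x)+\zeta,\qquad R(x,z)=2\sqrt{w(x)z}+z+\zeta.\tag{4}$$
A *state* consists of a point $x\in[0,1]^n$, a set $J\subseteq F(x)$, and parameters $z_j\in(0,1)$ for $j\in J$. It determines
$$
(u_j,v_j)=\begin{cases}
\big(x_j+R(x_j,z_j),\ 1-x_j+R(x_j,z_j)\big), & j\in J,\\
(1,1), & j\in F(x)\setminus J,\\
(x_j,\,1-x_j), & j\notin F(x).
\end{cases}\tag{5}
$$
For $j\in J$, the function $R$ relaxes the equation $u_j+v_j=1$. A fractional variable outside $J$ is charged for both of its values, so its later movement cannot increase any estimator.

For $j\in J$, we define the load and the slack
$$L_j=\sum_{i:\,j\in S_i}P_i(u,v),\qquad s_j=z_j-L_j.$$
The slacks are kept positive by an inverse barrier, to which we add two concave penalty terms:
$$\Phi=\sum_{j\in J}\frac1{s_j}+\sum_{j=1}^nx_j(1-x_j)+\sum_{j\in J}(1-z_j^2),\qquad \rho=f(x)+\mu\Phi.\tag{6}$$
Given a tolerance $\nu\in(0,1]$, we use the fixed values
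$$\mu=\frac{\nu\zeta}{3n},\qquad M=\frac2\mu,\qquad \bar\alpha=\min\{\tau,\ c_0n^{-4}M^{-7}\},\tag{7}$$
where $c_0>0$ is the absolute constant of Lemma 4 below. Derivatives are taken with respect to $(x_j)_{j\in F(x)}$ and $(z_j)_{j\in J}$, with the three index sets in (5) held fixed.

> Set $x=\bar x$, $J=F(\bar x)$, and $z_j=\varepsilon_j^2/4$ for $j\in J$.
>
> **while** $F(x)\ne\emptyset$ **do**
>
> 1. Obtain $V$ from the rule.
> 2. Find a unit vector $d=(h,g)\in V\times\mathbb R^J$ with $d^T\nabla^2\Phi\,d\le-\tfrac12$. Choose its sign so that $\nabla\rho^Td\le0$.
> 3. Let $\alpha\le\bar\alpha$ be the largest steplength with $x+\alpha h\in[0,1]^n$ and $z+\alpha g\le\mathbf 1$. Propose $\alpha h$, and replace $\alpha$ by $t\alpha$ if the rule interrupts.
> 4. Set $x\leftarrow x+\alpha h$ and $z\leftarrow z+\alpha g$.
> 5. Remove from $J$ every $j$ with $x_j\in\{0,1\}$ or $z_j=1$, and update (5).
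>
> **end**

**Algorithm 1:** The solution algorithm for (1) under a given rule.

## 3. GLOBAL CONVERGENCE RESULTS

Lemmas 1–3 show that the direction in Step 2 always exists. Lemmas 4 and 5 show that the iterates stay interior and make progress, and Theorem 1 combines these facts. We start with the property for which $R$ was chosen.

**Lemma 1.** *Let $u=x+R(x,z)$, $v=1-x+R(x,z)$, and $H=-\nabla^2R(x,z)$. Then, $H\succ0$ and*
$$\big(\det[\nabla u\ \ \nabla v]\big)^2\le4uv\det H.$$

*Proof.* Since $w''=-2$, we have
$$H=\begin{bmatrix}\sqrt z\left(\dfrac2{\sqrt w}+\dfrac{(w')^2}{2w^{3/2}}\right)&-\dfrac{w'}{2\sqrt{wz}}\\[3mm]-\dfrac{w'}{2\sqrt{wz}}&\dfrac{\sqrt w}{2z^{3/2}}\end{bmatrix}.$$
The diagonal is positive and $\det H=1/z$, so $H\succ0$. Also, $\nabla u=(R_x+1,R_z)$ and $\nabla v=(R_x-1,R_z)$, which gives
$$\det[\nabla u\ \ \nabla v]=2R_z=2(\sqrt w+\sqrt z)/\sqrt z.$$
The claim now follows from
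$$(\sqrt w+\sqrt z)^2=x(1-x)+R\le x(1-x)+R+R^2=uv.\qquad\square$$

**Lemma 2.** *With $u,v$ as in Lemma 1, let $\ell_t=a_t+b_tu+c_tv>0$ be finitely many functions with nonnegative coefficients, and let $\omega_t\ge0$. Define the $2\times 2$ matrices*
$$\Gamma=\sum_t\omega_t\frac{\nabla\ell_t\nabla\ell_t^T}{\ell_t^2},\qquad C=-\sum_t\omega_t\frac{\nabla^2\ell_t}{\ell_t}.$$
*Then, $C\succeq0$ and $\operatorname{tr}\big((\Gamma+C+\eta I)^{-1}\Gamma\big)\le1$ for every $\eta>0$.*

*Proof.* Let $\beta=\sum_t\omega_tb_t/\ell_t$ and $\gamma=\sum_t\omega_tc_t/\ell_t$, so that $C=(\beta+\gamma)H\succeq 0$. Since $b_tu+c_tv\le\ell_t$, the Cauchy–Schwarz inequality gives
$$\nabla\ell_t\nabla\ell_t^T\preceq\ell_t\left(b_t\frac{\nabla u\nabla u^T}{u}+c_t\frac{\nabla v\nabla v^T}{v}\right).$$
Hence, $0\preceq\Gamma\preceq\beta\nabla u\nabla u^T/u+\gamma\nabla v\nabla v^T/v$. By Lemma 1,
$$\det\Gamma\le\frac{\beta\gamma}{uv}\big(\det[\nabla u\ \ \nabla v]\big)^2\le4\beta\gamma\det H\le\det C.$$
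Let $C'=C+\eta I$ and $\chi=\operatorname{tr}(\operatorname{adj}(C')\Gamma)\ge0$. For $2\times2$ matrices,
$$\operatorname{tr}\big((\Gamma+C')^{-1}\Gamma\big)=\frac{2\det\Gamma+\chi}{\det\Gamma+\chi+\det C'},$$
and this is at most $1$ because $\det\Gamma\le\det C\le\det C'$. $\square$

The next lemma is the central step. It does not use any first-order condition, so the multipliers of the global constraints play no role in it.

**Lemma 3.** *Consider a state with $F=F(x)\ne\emptyset$ and $s_j>0$ for all $j\in J$. For every subspace $V\subseteq\mathbb R^F$ with $\dim V\ge\delta|F|$, there is a unit vector $d\in V\times\mathbb R^J$ such that $d^T\nabla^2\Phi\,d\le-1$.*

*Proof.* Let
$$\mathcal Z=\{d\in V\times\mathbb R^J:\ \nabla s_j^Td=0\ \text{ for all }j\in J\}.$$
We have added $|J|$ coordinates and imposed $|J|$ equations, so $\dim\mathcal Z\ge\delta|F|>0$. Let $\Lambda=\sum_{j\in J}\lambda_jL_j$, where the multipliers $\lambda_j=s_j^{-2}$ are held at their current values. Since $\nabla^2(1/s_j)=2s_j^{-3}\nabla s_j\nabla s_j^T+s_j^{-2}\nabla^2L_j$, we have
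$$d^T\nabla^2\Phi\,d=d^T\nabla^2\Lambda\,d-2\|d\|^2,\qquad d\in\mathcal Z.\tag{8}$$

After discarding terms that vanish identically, $\Lambda$ is a sum of positive multiples of products $\prod_{j\in J}\ell_{tj}^\delta$. Here, $\ell_{tj}$ is a function of $(x_j,z_j)$ of the kind in Lemma 2, and an absent factor is taken to be $1$. Let $\omega_t$ be the current value of term $t$, and let $\Gamma_j,C_j$ be the matrices of Lemma 2 for the functions $\ell_{tj}$ and the weights $\omega_t$. With $\phi_t=\sum_{j\in J}\nabla\log\ell_{tj}$, differentiation gives
$$\nabla^2\Lambda=E-G,\qquad E=\delta^2\sum_t\omega_t\phi_t\phi_t^T,\qquad G=\delta\bigoplus_{j\in J}(\Gamma_j+C_j).$$
Both $E$ and $G$ are positive semidefinite and vanish on the coordinates $x_j$ with $j\in F\setminus J$. The matrix $G$ is block diagonal, and the corresponding diagonal blocks of $E$ are $\delta^2\Gamma_j$. By Lemma 2,
$$\operatorname{tr}\big((G+I)^{-1}E\big)=\delta\sum_{j\in J}\operatorname{tr}\big((\Gamma_j+C_j+\delta^{-1}I)^{-1}\Gamma_j\big)\le\delta|J|\le\dim\mathcal Z.$$

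Choose a basis of $\mathcal Z$ that is orthonormal in the inner product defined by $G+I$. Since $E\succeq0$, the sum of $d^TEd$ over this basis is at most the trace above. Thus, some basis vector satisfies $d^TEd\le1=d^T(G+I)d$, that is, $d^T\nabla^2\Lambda\,d\le\|d\|^2$. Normalizing $d$ and using (8) completes the proof. $\square$

In particular, no fractional interior state is a second-order point of $\Phi$ over $V\times\mathbb R^J$. If the columns of $Z$ are an orthonormal basis of this space, then $Z^T\nabla^2\Phi Z+\tfrac12I$ has a negative eigenvalue. A symmetric indefinite factorization of this matrix provides the direction for Step 2 in $O(n^3)$ operations.

We call a state *admissible* if all its slacks are positive and $\rho\le f(\bar x)+\nu$. Under Assumption 2, such a state has $\Phi\le M$. All terms of $\Phi$ are nonnegative, so $z_j\ge s_j\ge1/M$ for $j\in J$.

**Lemma 4.** *Let Assumption 2 hold. There is an absolute constant $c_0>0$ such that, from an admissible state, Steps 2–4 keep all slacks positive and decrease $\rho$ by at least $\mu\alpha^2/8$.*

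*Proof.* In this proof, $C$ denotes absolute constants, and superscripts denote derivatives of order $l\le3$ along the step. For $c_0\le\frac12$, we have $z_j\ge1/(2M)$ and $w(x_j)\ge\zeta\ge1/M$ on the whole segment. It follows from (4) that $|R^{(l)}|\le CM^lR$. For $j\in J$, we have $u_j,v_j\ge R\ge1/M$, so each factor $\ell=a_j+b_ju_j+c_jv_j$ satisfies $|\ell^{(l)}|\le CM^l\ell$. Taking logarithmic derivatives of the nonzero terms (2) yields
$$|L_j^{(l)}|\le C(nM)^lL_j.$$
At the start of the step, $L_j<1$. For small $c_0$, we therefore have $L_j\le2$ and $s_j\ge1/M-CnM\bar\alpha\ge1/(2M)$ on the segment. Consequently, $|(1/s_j)'''|\le Cn^3M^7$ and $|\Phi'''|\le Cn^4M^7$.

Choose $c_0$ so that, in addition, $\bar\alpha|\Phi'''|\le3/4$. By Taylor's theorem and the concavity of $f$, the change in $\rho$ is at most
$$\alpha\nabla\rho^Td+\mu\left(-\frac{\alpha^2}4+\frac{\alpha^2}8\right)\le-\frac{\mu\alpha^2}8.\qquad\square$$

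**Lemma 5.** *Let Assumptions 1 and 2 hold. Initially and after each iteration, the state is admissible, and*
$$P_i(u,v)<1\quad\text{whenever }S_i\cap J=\emptyset.\tag{9}$$

*Proof.* Since $w\le5/16$, the initial state has $R(x_j,z_j)\le\varepsilon_j\sqrt{5/16}+\varepsilon_j^2/2\le\varepsilon_j$. By (3) and the monotonicity of the estimators, $s_j\ge z_j/2\ge\zeta/2$, and every $P_i$ is less than $1$. Also, $\Phi\le n(2/\zeta+5/4)\le3n/\zeta$, so $\mu\Phi\le\nu$. Both claims therefore hold initially.

By Lemma 4, Steps 2–4 preserve the positivity of the slacks and the bound on $\rho$. They do not change the estimators covered by (9).

Step 5 cannot increase any $u_j$ or $v_j$. This is clear when $x_j$ becomes binary, and it follows from $R(x_j,1)\ge1$ when $z_j=1$. Thus, Step 5 increases no estimator and decreases no remaining slack. It also deletes nonnegative terms from $\Phi$, so the new state is admissible.

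Finally, suppose that Step 5 removes the last elements of $S_i\cap J$, and let $j$ be one of them. Immediately before the removal, $P_i\le L_j<z_j\le1$. Hence, (9) holds for $i$ afterward. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\nu\in(0,1]$. For every rule of ratio $\delta$, Algorithm 1 follows the rule and terminates after at most $T+2n+8M/\bar\alpha^2$ iterations at a point $y\in\{0,1\}^n$ with*
$$r_i(y)\ge0,\quad i=1,\dots,m,\qquad f(y)\le f(\bar x)+\nu.$$

*Proof.* By Lemmas 3 and 5, every iteration is well defined. The function $\rho$ is nonincreasing and stays in $[0,2]$. By Lemma 4, at most $16/(\mu\bar\alpha^2)=8M/\bar\alpha^2$ iterations have $\alpha=\bar\alpha$. Every other iteration is interrupted, makes a variable binary, or brings some $z_j$ to $1$. There are at most $T+2n$ of these.

At termination, $y=x$ is binary and $J=\emptyset$. By (9), $P_i(y,\mathbf 1-y)<1$ for all $i$, so $y$ is feasible by Definition 1. Admissibility gives the bound on $f(y)$. $\square$

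The iteration bound is polynomial in $n$, $1/\min_j\varepsilon_j$, $1/\nu$, $1/\tau$, and $T$. Each iteration uses one call to the rule, one evaluation of $\nabla f$ and of the estimators with their first two derivatives, and polynomially many real arithmetic operations and square roots.

## 4. GLOBAL LINEAR CONSTRAINTS

We now construct two rules. The first keeps the iterates in a polytope, and the second controls the rows of a matrix. Theorem 2 uses them together.

**Definition 3.** *A polytope $Q\subseteq[0,1]^n$ is $\delta_0$-wide if, for every $x\in Q$, the smallest face of $Q$ containing $x$ has dimension at least $\delta_0|F(x)|$.*

**Lemma 6.** *If $Q$ is $\delta_0$-wide and $\bar x\in Q$, there is a rule of ratio $\delta_0$, with $\tau=1$ and $T=n$, that keeps the path in $Q$. The cube is $1$-wide, and every matroid base polytope is $\frac12$-wide.*

*Proof.* Offer the direction space of the smallest face containing $x$. It lies in $\mathbb R^{F(x)}$ because $Q\subseteq[0,1]^n$. Interrupt a step where it would leave $Q$. The dimension of the smallest face never increases, and each interruption lowers it.

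The claim for the cube is immediate. For a base polytope, the tight rank constraints at $x$ are spanned by those of a chain $\emptyset=E_0\subset\dots\subset E_p=\{1,\dots,n\}$ of tight sets [18]. The direction space therefore consists of the vectors that sum to zero on each block $E_l\setminus E_{l-1}$. The sum of $x$ over a block is an integer, so a block with a fractional coordinate has at least two. Hence, the dimension is at least $|F(x)|/2$. $\square$

The next rule is an adaptation of the algorithm of Guo, Fang, and Lu [14]. The entry removal, the row barriers, and the Gram matrix follow their construction, and a resolvent is also used in [2]. We need a version that leaves all but an arbitrarily small fraction of the dimensions free, so we give a full proof.

**Lemma 7.** *Let $A$ have columns of Euclidean norm at most one, and let $\theta\in(0,1)$. There is a rule of ratio $1-\theta$, with $T=0$ and $\tau=c_1n^{-5}$ for an absolute constant $c_1>0$, under which all iterates satisfy $\|A(x-\bar x)\|_\infty\le300/\theta$.*

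*Proof.* Let $K=20/\theta$, and replace $A$ by the matrix obtained by stacking $A/\sqrt2$ and $-A/\sqrt2$. The column norms are unchanged, and it suffices to keep each entry of $A(x-\bar x)$ at most $10K$. Let $N=|F(x)|$. Once $N<K$, the rule offers all of $\mathbb R^{F(x)}$, and each row subsequently changes by at most $K$. We will maintain the bound $9K$ until then.

*Row data.* Row $i$ retains a set $T_i$, initially its support. Let $q_i=\sum_{j\in T_i}a_{ij}^2$. At the start and after each step, we perform a cleanup. We first remove the binary coordinates from $T_i$. We then remove, one at a time, coordinates with $a_{ij}^2>q_i/K$, updating $q_i$ after each removal.

At the first removal of the second kind, $q_i<K$, and each such removal lowers $\sqrt{q_i}$ by at least $|a_{ij}|/(2\sqrt K)$. The absolute values of these entries therefore sum to at most $2K$. Let $d_i$ start at zero and change by $\sum_{j\in T_i}a_{ij}h_j$ at each step $h$. Then, $(A(x-\bar x))_i\le d_i+2K$, so it suffices to keep $d_i\le7K$.

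Call row $i$ *large* if $q_i>K$ and *small* if $0<q_i\le K$. If $q_i=0$, then $d_i$ no longer changes. For a small row, let $p_{ij}=a_{ij}^2/q_i$ for $j\in T_i$, and let $p_{ij}=0$ otherwise. The vector $p_i$ has sum one and entries at most $1/K$. Define
$$\sigma_i=\frac{d_i-7K}{\sqrt{Kq_i}}+\sum_jp_{ij}x_j(1-x_j)+5.$$
Let $B_i$ be the diagonal matrix with entries $a_{ij}^2$ on $T_i$ and zero elsewhere. On $\mathbb R^{F(x)}$, define
$$W_0=K\sum_{i\text{ small}}e^{\sigma_i}p_ip_i^T,\qquad W=W_0+\frac14\sum_{i\text{ large}}B_i,$$
$$\Psi=\mathbf 1^T(I-W)^{-1}\mathbf 1+\sum_jx_j(1-x_j).$$
The matrix $W$ is positive semidefinite and entrywise nonnegative, and $\sum_iB_i\preceq I$. We will maintain
$$d_i=0\ \text{ for large rows},\qquad\sigma_i\le0\ \text{ for small rows},\qquad W\prec I,\qquad\Psi\le2n.\tag{10}$$
These conditions, holding both before and after each cleanup, imply $d_i\le7K$ for all rows.

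*Initialization and cleanup.* A row that has just become small has $d_i=0$. With $\varrho=\sqrt{K/q_i}\ge1$, we get $\sigma_i\le5.25-7\varrho<0$. Since $p_ip_i^T\preceq\operatorname{diag}(p_i)$,
$$Ke^{\sigma_i}p_ip_i^T\preceq\varrho^2e^{5.25-7\varrho}B_i\preceq\tfrac14B_i.\tag{11}$$
In particular, $W\preceq I/4$ initially, and (10) holds.

Suppose that a row stays small while a cleanup lowers $q_i$ from $q$ to $q'$. The first term of $\sigma_i$ is at most $-5$, so it decreases by at least $\frac52\log(q/q')$. The second term increases by at most $\frac14(1-q'/q)\le\frac14\log(q/q')$. Hence, neither $\sigma_i$ nor $e^{\sigma_i}/q_i^2$ increases, and no entry of the row's contribution to $W$ increases.

A cleanup thus consists of passing to a principal submatrix, decreasing entries, and making the replacements (11). The first two operations preserve $W\prec I$ and do not increase $\Psi$, because $W$ is entrywise nonnegative and $(I-W)^{-1}=\sum_{l\ge0}W^l$. The third has the same properties because it decreases $W$ in the semidefinite order. So, cleanup preserves (10).

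*The subspace.* We differentiate with the sets $T_i$ fixed. Each $\sigma_i$ is concave, with
$$\nabla^2\sigma_i=-2\operatorname{diag}(p_i),\qquad|\partial_j\sigma_i|\le\sqrt{p_{ij}/K}+p_{ij}\le2\sqrt{p_{ij}/K}.\tag{12}$$
Let $\pi=(I-W)^{-1}\mathbf 1$ and $\omega_i=Ke^{\sigma_i}(p_i^T\pi)^2$, and set
$$U=\sum_{i\text{ small}}\omega_i\nabla\sigma_i\nabla\sigma_i^T,\qquad D=2\sum_{i\text{ small}}\omega_i\operatorname{diag}(p_i).$$
Write $W'$ and $W''$ for the derivatives of $W$ in a direction $h$. Then, $\pi^TW''\pi=h^T(U-D)h$. If $Y$ has columns $\sqrt{Ke^{\sigma_i}}\,p_i$, then $YY^T=W_0\prec I$, and $W'\pi=Y\psi$ for a vector $\psi$ with $\|\psi\|^2=h^TUh$. Hence, $\|W'\pi\|^2\le h^TUh$.

From $\mathbf 1^TW_0\mathbf 1\le N$ and $\|p_i\|^2\le 1/K$, we obtain $\sum_ie^{\sigma_i}\le N/K$ and $\operatorname{tr}W_0\le N/K$. The rule offers the space of all $h$ that satisfy the following conditions.

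- (a) $\sum_{j\in T_i}a_{ij}h_j=0$ for each large row. Since $\sum_iq_i\le N$, these are at most $N/K$ equations.
- (b) $\nabla\sigma_i^Th=0$ for each small row with $\sigma_i\ge-1$. These are at most $3N/K$ equations.
- (c) $W'\pi$ is orthogonal to the eigenvectors of $W$ with eigenvalue above $\frac12$. Since $W\preceq W_0+I/4$, these are at most $4\operatorname{tr}W_0\le4N/K$ equations.
- (d) $h$ is orthogonal to the eigenvectors of $5U-D$ with positive eigenvalue. By (12), $U_{jj}\le2D_{jj}/K$. After omitting zero rows and scaling by $D^{-1/2}$, we see that there are at most $5\operatorname{tr}(D^{-1}U)\le10N/K$ such eigenvalues.
- (e) $\nabla\Psi^Th=0$. This is one equation, and $1\le N/K$.

The codimension is at most $19N/K\le\theta N$, as required.

*The step.* Let $h$ be a unit vector in this space, and move by $th$ with $0\le t\le\tau$. Condition (a) keeps $d_i=0$ for large rows. By (12), $\|\nabla\sigma_i\|\le1$, so concavity and (b) keep every $\sigma_i\le0$. By (c) and (d), at $t=0$,
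$$\Psi''=\pi^TW''\pi+2(W'\pi)^T(I-W)^{-1}(W'\pi)-2\le h^T(5U-D)h-2\le-2.$$

The matrix $(I-W)^{-1}$ is entrywise nonnegative, so its norm at $t=0$ is at most $\Psi\le2n$. By (12), the first three derivatives of $e^{\sigma_i}$ along the step are at most $4e^{\sigma_i}$ in absolute value. The first three derivatives of $W$ thus have norms bounded by an absolute constant. For small $c_1$, it follows that $I-W\succeq I/(4n)$ and $|\Psi'''|=O(n^5)$ on the segment. Together with (e), this shows that $\Psi$ does not increase if $c_1$ is small enough. Therefore, the step preserves (10). $\square$

**Theorem 2.** *Let $Q$ be $\delta_0$-wide, where $0<\delta\le\delta_0\le1$. Let $\bar x\in Q$, let Assumptions 1 and 2 hold, and let $\nu\in(0,1]$.*

1. *Algorithm 1 finds a binary $y\in Q$ with $r_i(y)\ge0$ for all $i$ and $f(y)\le f(\bar x)+\nu$.*
2. *If $\delta<\delta_0$ and $A$ is any given matrix with columns of Euclidean norm at most one, then $y$ can also be required to satisfy*
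$$\|A(y-\bar x)\|_\infty\le\frac{300}{\delta_0-\delta}.\tag{13}$$

*In both cases, the number of iterations is polynomial in $n$, $1/\min_j\varepsilon_j$, and $1/\nu$. Moreover, $\bar x$ is a convex combination of binary points of $Q$ that satisfy all constraints $r_i\ge0$ and, in the second case, (13).*

*Proof.* For the first part, apply Theorem 1 with the rule of Lemma 6. For the second, take $\theta=\delta_0-\delta$ in Lemma 7 and offer the intersection of the two subspaces. Its dimension is at least $(\delta_0-\theta)|F(x)|=\delta|F(x)|$. A step shortened by the first rule is still a valid step for the second. We obtain a rule of ratio $\delta$ with $T=n$ and $\tau=c_1n^{-5}$, and Theorem 1 applies.

If $\bar x$ were outside the stated convex hull, some affine function would be strictly larger at each of these finitely many points than at $\bar x$. Scaling it to satisfy Assumption 2 and taking $\nu$ small gives a contradiction. $\square$

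The last statement means that there is a distribution on the feasible points whose marginals are exactly $\bar x$. The polytope is accessed only by computing its smallest face at a point and the longest feasible step in a direction.

## 5. APPLICATIONS AND LIMITS

### 5.1. Clauses

**Corollary 1.** *Let $\bar x=\frac12\mathbf 1$, let every constraint be a clause on exactly $k$ variables, and suppose that $\delta k\ge2$. If each variable occurs in at most $2^{\delta k}/(60\delta^2k^2)$ clauses, then Assumption 1 holds.*

*Proof.* Use the monomial of the violating assignment, and set $\varepsilon_j=1/(\delta k)$. Each estimator in (3) equals $(\frac12+\varepsilon_j)^{\delta k}\le e^22^{-\delta k}$, and $8e^2<60$. $\square$

With $Q=[0,1]^n$, this gives the illustration in Section 1. The case $\delta=1$ gives a deterministic method for $2^k/(60k^2)$ occurrences per variable. For comparison, the polynomial-time deterministic methods of [8] and [15] allow about $2^{(1-\eta)k}$ occurrences for fixed $\eta>0$, and the satisfiability threshold is $(2/e+o(1))2^k/k$ [12].

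### 5.2. Arbitrary constraints on at most $k$ variables

**Corollary 2.** *Let $|S_i|\le k$ with $k\ge2$, and let $\pi_i$ be the probability that a uniformly random binary point violates constraint $i$. Suppose that $\sum_{i:\,j\in S_i}\pi_i\le1/(120k^2)$ for every $j$. Then, for every $A$ with columns of Euclidean norm at most one, Algorithm 1 finds a feasible $y$ with $\|A(y-\frac12\mathbf 1)\|_\infty\le300k$.*

*Proof.* Take $\bar x=\frac12\mathbf 1$, $\delta=1-1/k$, $\varepsilon_j=1/k$, and one monomial for each violating assignment. The estimator in (3) is $\pi_i2^{|S_i|}(\frac12+\frac1k)^{\delta|S_i|}\le2e^2\pi_i$. Since $16e^2<120$, Theorem 2 applies with $Q=[0,1]^n$. $\square$

### 5.3. Sparse linear constraints

The next result holds at every warmstart. In the deviation bound that concentration and a union bound provide [3], it replaces the total number of rows by the local quantity $\Delta k^2$.

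**Corollary 3.** *Let $\bar x\in[0,1]^n$. Let $b_1,\dots,b_p\in[0,1]^n$ be the nonzero rows of a matrix with at most $k$ nonzeros per row and at most $\Delta$ per column. Put $L=\delta^{-1}\log(64\Delta k^2)$. Then, Assumption 1 holds for the constraints*
$$|b_i^T(y-\bar x)|\le1+2\sqrt{L\,b_i^T\bar x}+2L,\qquad i=1,\dots,p.$$

*Proof.* Fix a row $b$. Let $\beta=b^T\bar x$, let $t$ be the right-hand side above, and let $0<\lambda\le1$. For the upper and lower deviations, we use
$$\Big[e^{-\lambda(\beta+t)}\prod_j\big(1+(e^{\lambda b_j}-1)u_j\big)\Big]^\delta,\qquad
\Big[e^{\lambda(\beta-t)}\prod_j\big(e^{-\lambda b_j}+(1-e^{-\lambda b_j})v_j\big)\Big]^\delta,$$
with products over the support of $b$. At a binary point, these equal $\exp(\delta\lambda(\pm(b^Ty-\beta)-t))$, so their sum is a $\delta$-estimator.

Set $\varepsilon_j=1/(2k)$. For $0\le s\le1$, we have $e^s-1\le s+s^2$ and $s-s^2\le1-e^{-s}\le s$. At the point in (3), each of the two terms is therefore at most $\exp\big(\delta(\lambda^2\beta+\lambda-\lambda t)\big)$. Taking $\lambda=\sqrt{L/\beta}$ if $\beta\ge L$, and $\lambda=1$ otherwise, bounds this by $e^{-\delta L}$. The sum in (3) is then at most $2\Delta e^{-\delta L}=\varepsilon_j^2/8$. $\square$

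For example, with $\delta=1/4$, any fractional spanning tree can be rounded to a spanning tree that satisfies these bounds, has $\|A(y-\bar x)\|_\infty\le1200$ for a given $A$ as in Theorem 2, and increases the scaled cost by at most $\nu$.

### 5.4. Limits on improvement

*The exponent is best possible when $\delta=1/g$ for an integer $g$.* Divide $k$ variables into $\delta k$ groups of size $g$, and let $Q$ consist of the points of the cube that are constant on each group. This polytope is $\delta$-wide and contains $\frac12\mathbf 1$. Its binary points can all be excluded by $2^{\delta k}$ clauses on $k$ variables. Thus, the bound of Corollary 1 is within a factor $60(\delta k)^2$ of an infeasible instance. For any $\delta'\in(\delta,1]$ and large $k$, this instance satisfies Assumption 1 with exponent $\delta'$, so Theorem 2 fails with any larger exponent.

*The bound (13) must grow as $\delta$ approaches $\delta_0$.* Let $Q$ be the cube, $\bar x=\frac12\mathbf 1$, and $\delta=1-\theta$ with $\theta$ small. Divide $n=gl$ variables into $l$ groups of size $g=\lfloor1/(2\theta)\rfloor$, and let the rows of $A$ be the indicator vectors of the groups. Impose the single constraint that
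$$\|A(y-\bar x)\|_\infty>\tfrac14\sqrt g-\tfrac12.$$
A sum of $g$ fair bits takes each value with probability at most $g^{-1/2}$, so at most $2^{n-l}$ points violate this constraint. With $\varepsilon_j=1/n$, the monomial estimator in (3) is at most $e^22^{\theta n-l}\le e^22^{-l/2}$. Assumption 1 therefore holds for large $l$. Hence, the bound $300/\theta$ cannot be replaced by one of smaller order than $\theta^{-1/2}$.

## 6. CONCLUSION

Under the local condition (3), we have shown that a suitable penalty-barrier function has a direction of negative curvature at every fractional interior state, even when only a fraction $\delta$ of the dimensions is available. A descent method started from the warmstart consequently reaches a feasible binary point. It can do so while following an iterated rounding process, remaining in a matroid base polytope when $\delta\le\frac12$, or respecting the Komlós bound when some dimensions are left to spare.

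The results have the following limitations:

- Condition (3) has $\varepsilon_j^2$ where the variable form of the local lemma has $\varepsilon_j$. For clauses without global constraints, this loses a factor of order $k$. We do not know whether that factor can be removed.
- The best dependence of (13) on $\theta=\delta_0-\delta$ lies between $\theta^{-1/2}$ and $\theta^{-1}$.
- The complexity bounds assume exact real arithmetic and estimators that can be evaluated efficiently. The fixed steplength is very conservative, and we have not tested the method numerically. An implementation would call for a linesearch along directions of negative curvature, as in [20].
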